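\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GI}{\mathcal{G}_I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assA}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Identification without Separability under Nonclassical Measurement Error in the Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonparametric regression whose outcome is seen only through one report, produced by an unknown random mechanism. Existing results recover the regression function up to monotone transformations and need a functional form restriction, such as additive separability, to go further. We show that no such restriction is needed when the tails of the report are informative. For every stochastically monotone mechanism and almost every scale of a regular log-concave regression error, the regression function is identified up to location and scale as soon as the observed upper and lower tail probabilities have unbounded ratios across covariate values. The error distribution is unknown, competing mechanisms are unrestricted, and the covariate may be scalar or discrete. For finitely supported covariates we characterize the sharp identified set under an arbitrary mechanism, and we show that identification collapses once errors with Gumbel-type tails are admitted. On a nonparametric subclass, a closed-form rank statistic attains the minimax rate $(\log n)^{-1/2}$.
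\end{abstract}

\begin{center}
\small\textit{Keywords:} nonclassical measurement error, nonparametric identification, sharp identified set, comparison of experiments, minimax rate.
\end{center}

\section{Introduction}

Survey respondents round their answers, moderate extreme values and use response scales in personal ways. A regression of such reports on covariates may still show in which direction the true outcome moves. It is much less clear whether it can show that one effect is twice as large as another, or that a response curve is concave.

This paper addresses that question in the model
\begin{equation}\label{model}
Y^*=g(X)+U,
\end{equation}
where $g$ is unknown and the researcher observes $X$ and a single report $Y$ of the latent outcome $Y^*$. \citet{BM} show that an exclusion restriction and monotone reporting identify $g$ up to a strictly increasing transformation. They remove the transformation by assuming that $g$ is additively separable in the covariates. This leaves out a single covariate, general interactions and discrete designs. Nor can their argument be pushed further. It uses the data through $\Ex[Y|X]=H(g(X))$ with an unknown increasing link $H$, which absorbs every increasing transformation of $g$.

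We show that the conditional \emph{distribution} of the report contains the missing information. We state the exclusion restriction for distributions, and we maintain that the score of $U$ grows more slowly than any exponential function. This allows normal, logistic and Student errors, among many others. Our results are as follows.

Theorem \ref{thm:point}, the main result, gives identification of $g$ up to location and scale. The true mechanism may be any stochastically monotone one, and $g$ and the support of $X$ are unrestricted. The true error is log-concave with a polynomially growing score, and its scale must avoid a Lebesgue null set. The remaining condition concerns observables: ratios of tail probabilities of $Y$ across covariate values are unbounded in both tails. The null set cannot be dropped in general. It is not needed for rounding, for selective nonresponse, or for the additive specification $Y=h(Y^*)+V$ treated in Appendix \ref{sec:ext}.

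Theorem \ref{thm:sharp} gives the sharp identified set for finitely supported $X$ under an arbitrary mechanism. It is described by one inequality for each triple of covariate values. With monotone likelihood ratios this leads to a complete classification. Two informative tails identify $g$ up to affine maps. One identifies it exactly up to convex, or up to concave, maps. With none, the data carry no cardinal information. Proposition \ref{prop:gumbel} shows that the restriction on the score cannot be relaxed to exponential growth.

Theorem \ref{thm:rate} measures the cost of giving up separability. On a nonparametric subclass, a closed-form rank statistic converges at rate $(\log n)^{-1/2}$. No estimator is faster, even when $U$ is known to be normal.

The idea is easiest to see for $U\sim\mathcal N(0,\sigma^2)$. For any mechanism and any event $A$, the quantity $\log\PP(Y\in A|X=x)+g(x)^2/(2\sigma^2)$ is the logarithm of a Laplace transform evaluated at $g(x)$. It is therefore convex in $g(x)$. If the probability of $A$ responds strongly to $x$, the quadratic term is negligible. Hence such log probabilities must be nearly convex in \emph{every} regression function that fits the data. The main step is to prove that, for almost every $\sigma$, suitable upper and lower tail events have log probabilities that are nearly \emph{linear} in the true $g$, with slopes of opposite signs. Then $g$ is both a convex and a concave function of any competitor.

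\paragraph{Literature}
The closest work is \citet{BM}. It builds on the generalized regression model of \citet{Han} and \citet{CS}, which \citet{AH} applied to mismeasured outcomes. In this literature, and in related work on unknown links, the cardinal scale of $g$ comes from linearity, homogeneity or additivity; see \citet{Matzkin}, \citet{HM} and \citet{JLL}. \citet{Goff} allows arbitrary monotone individual reporting functions and identifies ratios of averaged partial effects. \citet{BL} explain how little ordinal reports reveal without further assumptions. Transformation models identify the index from the conditional distribution, see \citet{Ridder}, \citet{Horowitz} and \citet{CKK}, but they require $Y$ to be an invertible deterministic function of $Y^*$. \citet{HS} and \citet{Schennach} handle random mechanisms with the help of a second indicator of the latent variable. \citet{HLLP} use a single report in a linear quantile model with classical error. To our knowledge, cardinal identification of an unrestricted $g$ from one report with an unrestricted mechanism has not been obtained before.

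Our argument is a form of identification at infinity \citep{Chamberlain}. As in \citet{DM} and \citet{AR}, the limit is taken in the outcome, so no covariate needs large support. \citet{Qi} recovers a latent tail index through a nonadditive measurement kernel.

Several tools have precedents elsewhere. Describing the identified set amounts to a comparison of experiments in the sense of \citet{Blackwell}. Our three-point inequality is related to the tropical monotones of \citet{FFHT}, and the second half of the proof of Lemma \ref{lem:embed} adapts the matrix inversion in their Lemma 12. The first half is in the spirit of the observation of \citet{Boas} that rapidly growing sequences are moment sequences. Bounding the variance of a tilted distribution outside a small set of parameters goes back to \citet{Rosenbloom}. Separating a light-tailed signal from arbitrary noise by analytic continuation, as in Appendix \ref{sec:ext}, is also the strategy of \citet{GLL}.

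Section \ref{sec:ident} contains the model and the identification results. Section \ref{sec:est} treats estimation, and Section \ref{sec:concl} concludes. Appendix \ref{sec:ext} covers additive noise of unknown distribution. The proofs are collected in Appendix \ref{sec:proofs}.

\section{Model Setup and Identification}\label{sec:ident}

We work with model \eqref{model}, where $X$ takes values in a set $\mathcal X$, the function $g$ is not constant, and $Y$ is real valued. We write $P_x$ for the distribution of $Y$ given $X=x$. If $X$ is not discrete, statements about $x$ hold after removing a null set. Control variables $W$ may enter $g$, the error distribution and the reporting mechanism freely. All results then apply conditionally on $W=w$, so we omit $W$.

\begin{assA}[Exclusion Restriction]\label{A:excl}
$Y$ and $X$ are independent conditional on $Y^*$.
\end{assA}

This is the distributional version of the mean restriction in \citet{BM}. We denote the distribution of $Y$ given $Y^*=z$ by $K(\cdot|z)$ and call the Markov kernel $K$ the \emph{mechanism}.

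\begin{assA}[Exogeneity]\label{A:exog}
$U$ and $X$ are independent.
\end{assA}

\begin{assA}[Regular Tails]\label{A:tail}
$U$ has a density $f=e^{-\Psi}$ with $\Psi\in C^2(\R)$. The score $\psi=\Psi'$ satisfies $\sup_u\{\psi'(u)-\epsilon|\psi(u)|\}<\infty$ for every $\epsilon>0$.
\end{assA}

Assumption \ref{A:tail} holds whenever $\psi'$ is bounded above. This covers normal, logistic and Student errors, and the sum of any random variable and an independent normal one. It also holds when $\Psi$ is a polynomial. It fails for tails as thin as $\exp(-e^{u})$. Some restriction on $U$ is unavoidable: with $U=0$, any one-to-one transformation of $g$ can be absorbed into $K$.

Under Assumptions \ref{A:excl}--\ref{A:tail},
\begin{equation}\label{eq:Q}
P_x=Q_{g(x)},\qquad\text{where}\qquad Q_t=\int K(\cdot|z)f(z-t)\,dz .
\end{equation}
The \emph{identified set} $\GI$ consists of all functions $\phi:\mathcal X\to\R$ such that
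\[
P_x=\int\widetilde K(\cdot|z)\widetilde f(z-\phi(x))\,dz\qquad\text{for all }x,
\]
for some mechanism $\widetilde K$ and some density $\widetilde f$ satisfying Assumption \ref{A:tail}. No condition is placed on $\widetilde K$. The set $\GI$ always contains $a+bg$ for $a\in\R$ and $b\ne0$.

To describe $\GI$, take $x_0,x_1,x_2\in\mathcal X$ and consider the inequality
\begin{equation}\label{eq:three}
P_{x_1}(A)\le C\big\{P_{x_0}(A)+P_{x_0}(A)^{1-\vartheta}P_{x_2}(A)^{\vartheta}\big\}\quad\text{for all Borel sets }A .
\end{equation}
Let $\gamma(x_0,x_1,x_2)$ be the infimum of those $\vartheta\in(0,1)$ for which \eqref{eq:three} holds with some finite $C$, and set $\gamma=1$ if there is none. If \eqref{eq:three} holds for one exponent, it holds for all larger ones with $2C$ in place of $C$. The function $\gamma$ depends only on the distribution of observables.

\begin{theo}\label{thm:sharp}
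Let Assumptions \ref{A:excl}--\ref{A:tail} hold. Every $\phi\in\GI$ has the following two properties.
\begin{itemize}
\item[(a)] If $\phi(x)=\phi(x')$, then $P_x=P_{x'}$.
\item[(b)] If $\phi(x_1)$ lies strictly between $\phi(x_0)$ and $\phi(x_2)$, then
\[
\gamma(x_0,x_1,x_2)\le\frac{\phi(x_1)-\phi(x_0)}{\phi(x_2)-\phi(x_0)} .
\]
\end{itemize}
Conversely, if $\mathcal X$ is finite, then every function $\phi$ with properties (a) and (b) belongs to $\GI$.
\end{theo}

Exchanging $x_0$ and $x_2$ in (b) gives the upper bound $1-\gamma(x_2,x_1,x_0)$ for the same ratio of effects. We next ask when the two bounds meet. The following assumptions concern only the structure that generates the data. They are not imposed on its competitors in $\GI$.

\begin{assA}[Monotonicity]\label{A:mon}
For every $y$, the function $z\mapsto K((y,\infty)|z)$ is nondecreasing.
\end{assA}

Equivalently, the report can be represented as $Y=r(Y^*,V)$, where $r$ is nondecreasing in its first argument and $V$ is independent heterogeneity of any dimension. Each respondent may thus have a reporting function of their own, with jumps and flat parts.

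\begin{assA}[Scale Family]\label{A:scale}
$U=\sigma U_0$ with $\sigma>0$, where $U_0$ has density $e^{-\Psi_0}$ with $\Psi_0\in C^2(\R)$. For some $\kappa\ge1$, the score $\psi_0=\Psi_0'$ satisfies
\[
0\le(1+|u|)\,\psi_0'(u)\le\kappa\,(1+|\psi_0(u)|)\qquad\text{for all }u .
\]
\end{assA}

Assumption \ref{A:scale} implies Assumption \ref{A:tail}. It covers the normal distribution and all densities proportional to $\exp\{-(1+u^2)^{p/2}\}$ with $p\ge1$. It does not require symmetry. An additional independent component of $U$ can be moved into $K$ without violating Assumption \ref{A:mon}.

We call the \emph{upper tail informative} if, for some $x,x'\in\mathcal X$,
\[
\sup_y\frac{\PP(Y>y|X=x')}{\PP(Y>y|X=x)}=\infty ,
\]
where the supremum runs over all $y$ with a positive denominator. We call the \emph{lower tail informative} if the same holds for the events $\{Y\le y\}$. Finally, $g$ is a \emph{convex function of} $\phi$ if $g=\chi\circ\phi$ for a function $\chi$ that satisfies the convexity inequality at all triples of points in $\phi(\mathcal X)$. Concavity is defined likewise.

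\begin{theo}\label{thm:point}
Let Assumptions \ref{A:excl}, \ref{A:exog}, \ref{A:mon} and \ref{A:scale} hold. There is a Lebesgue null set $\mathcal E\subset(0,\infty)$, depending only on $K$ and $\Psi_0$, such that the following holds for all $\sigma\notin\mathcal E$, all $\mathcal X$ and all $g$.
\begin{itemize}
\item[(i)] If the upper tail is informative, then $g$ is a convex function of every $\phi\in\GI$. Moreover,
\begin{equation}\label{eq:formula}
\frac{g(x_1)-g(x_0)}{g(x_2)-g(x_0)}=\gamma(x_0,x_1,x_2)\qquad\text{whenever }g(x_0)<g(x_1)<g(x_2).
\end{equation}
\item[(ii)] If the lower tail is informative, then $g$ is a concave function of every $\phi\in\GI$.
\item[(iii)] If both tails are informative, then $\GI=\{a+bg:\ a\in\R,\ b\ne0\}$.
\end{itemize}
\end{theo}

Part (iii) identifies all ratios of effects. If $g$ is known at two points where it takes different values, as under Assumption 5(ii) of \citet{BM}, then $g$ is point identified. Neither their separability condition nor their continuous covariate is needed.

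The two theorems together determine $\GI$ in all cases when the data have monotone likelihood ratios.

\begin{coro}\label{coro:class}
In the setting of Theorem \ref{thm:point}, let $\sigma\notin\mathcal E$ and let $\mathcal X$ be finite. Suppose that $dP_{x'}/dP_x$ is nondecreasing whenever $g(x')>g(x)$. Then $\GI$ is given by the following table.
\begin{center}\normalfont
\begin{tabular}{l|l}
Informative tails & $\phi\in\GI$ if and only if\\\hline
both & $g$ is an affine function of $\phi$\\
upper only & $g$ is a convex function of $\phi$\\
lower only & $g$ is a concave function of $\phi$\\
neither & $P_x$ depends on $x$ only through $\phi(x)$
\end{tabular}
\end{center}
\end{coro}

The next result shows that ``every $\epsilon$'' in Assumption \ref{A:tail} cannot be replaced by ``some $\epsilon$''.

\begin{prop}\label{prop:gumbel}
Let $\mathcal X$ be finite and $P_x=\mathcal N(g(x),1)$. Every strictly increasing transformation $\phi$ of $g$ reproduces the data with some mechanism and an error density proportional to $\exp\{-\cosh(bu)\}$ for some $b>0$. The score of this density satisfies $\psi'\le b|\psi|+b^2$.
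\end{prop}

\begin{rem}[Approximate Exclusion and Exogeneity]
Theorem \ref{thm:point} does not need Assumptions \ref{A:excl} and \ref{A:exog} to hold exactly. It suffices that $C_x^{-1}Q_{g(x)}\le P_x\le C_xQ_{g(x)}$ for finite constants $C_x$, and competitors may be given the same freedom. This allows the mechanism and the error density to depend on $x$ through factors that are bounded above and away from zero. The proof is unchanged, because $\gamma$, the informativeness of the tails and the expansion in Lemma \ref{lem:calib} are unaffected by such factors.
\end{rem}

\begin{example}[Noisy Reports and Counts]
Let Assumptions \ref{A:mon} and \ref{A:scale} hold with $|\psi_0(u)|\to\infty$ as $|u|\to\infty$. The upper tail is informative if for each $z$ there is a $z'$ with
\[
\inf_yK((y,\infty)|z)/K((y,\infty)|z')=0 .
\]
Indeed, let $t<t'$ be two values of $g$ and fix $z$. We can choose $y$ so that at least half of $Q_t((y,\infty))$ comes from latent values above $z$. Then
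\[
Q_{t'}((y,\infty))/Q_t((y,\infty))\ge\tfrac12\exp\{(t'-t)\psi(z-t')\},
\]
which is unbounded in $z$. The lower tail is symmetric. Thus both tails are informative for $Y=h(Y^*)+V$ with normal $V$ and any strictly increasing $h$, even a bounded one. For a Poisson count whose intensity increases strictly in $Y^*$, only the upper tail is informative. For a report with finitely many categories, neither is.
\end{example}

\begin{example}[Rounding and Selective Nonresponse]
Let $U$ be as in the previous example, but drop Assumption \ref{A:mon}. Suppose that there are events $A_n$ of positive probability, a constant $B$ and numbers $z_n\to\infty$ such that $K(A_n|z)=0$ for $|z-z_n|>B$. Suppose the same for a second sequence with $z_n\to-\infty$. The ratio $Q_t(A_n)/Q_0(A_n)$ lies between the extreme values of $f(z-t)/f(z)$ on $|z-z_n|\le B$. By Assumption \ref{A:scale}, its logarithm is therefore $\psi(z_n)(t+o(1))$. Lemma \ref{lem:calib} gives the conclusion of Theorem \ref{thm:point}(iii) for \emph{every} $\sigma$. This covers rounding, any bounded reporting error, and any one-to-one recoding of such a report. It also covers nonresponse that depends on $Y^*$ in an arbitrary way, provided responses occur arbitrarily far out in both tails.
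\end{example}

\begin{example}[An Exceptional Scale]
Let $\mathcal X=\{-1,0,1\}$, $g(x)=x$, and let $U$ and $V$ be independent standard normal. Half of the respondents report $Y^*+V$ and the others report $\sqrt2\,Y^*$. Assumptions \ref{A:excl}--\ref{A:scale} hold and both tails are informative. The density of $P_x$ is proportional to
\[
e^{-y^2/4}\big(e^{xy/2-x^2/4}+e^{xy/\sqrt2-x^2/2}\big).
\]
For $y\ge0$ the three densities are, up to bounded factors, in proportion $e^{-y/2}:1:e^{y/\sqrt2}$, and the case $y\le0$ is symmetric. Hence $\gamma(-1,0,1)=\gamma(1,0,-1)=\sqrt2-1$, and $\gamma=1$ for the other orderings. By Theorem \ref{thm:sharp}, the sharp identified set for $\{g(0)-g(-1)\}/\{g(1)-g(-1)\}$ is $[\sqrt2-1,\,2-\sqrt2]$. So the set $\mathcal E$ can be nonempty.
\end{example}

\section{Estimation and Asymptotic Properties}\label{sec:est}

In this section $\mathcal X$ is finite with at least three points. We normalize $g$ at two given cells $x_0$ and $x_1$ in which it is smallest and largest.

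\subsection{The Tail Rank Estimator}

Let $S_x(y)=\PP(Y>y|X=x)$. Given a sample of size $n$, let $\widehat y$ be the $(\lfloor\sqrt n\rfloor+1)$-th largest report in cell $x_0$. Let $\widehat S_x$ be the share of reports in cell $x$ that exceed $\widehat y$. We define
\begin{equation}\label{eq:est}
\widehat g(x)=\frac{\log\widehat S_x-\log\widehat S_{x_0}}{\log\widehat S_{x_1}-\log\widehat S_{x_0}},
\end{equation}
and set $\widehat g(x)=0$ when this expression is undefined. The estimator depends on the reports only through their ranks. It involves no estimate of the mechanism or of the error density.

\subsection{Convergence Rate}

A uniform rate requires quantitative conditions. For $B>1$, let $\mathcal M(B)$ be the class of all structures that satisfy Assumptions \ref{A:excl}--\ref{A:mon} and the following one.

\begin{assA}\label{A:rate}
(i) The observations are i.i.d., $Y$ is continuously distributed, and $\PP(X=x)\ge1/B$ for all $x$;
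(ii) $0=g(x_0)\le g\le g(x_1)=1$;
(iii) $0\le\psi'\le B$;
(iv) for each $y$ there is a log-concave function $k_y$ with $k_y/B\le K((y,\infty)|\cdot)\le Bk_y$;
(v) whenever $S_{x_0}(y)>0$,
\[
\log\{S_{x_1}(y)/S_{x_0}(y)\}\ge B^{-1}\sqrt{\log\{1/S_{x_0}(y)\}}-B .
\]
\end{assA}

Condition (iv) holds, for instance, when $Y=h(Y^*+V)$ with increasing $h$ and an independent log-concave $V$. It is preserved when the mechanism is changed by bounded factors. Condition (v) says that the upper tail is at least as informative as in a normal model. We write $\|\cdot\|_\infty$ for the maximum norm on $\mathcal X$.

\begin{theo}\label{thm:rate}
For every sufficiently large $B$ there are constants $0<c<C<\infty$ such that
\begin{align*}
\lim_{n\to\infty}\ \sup_{\mathcal M(B)}\PP\big(\|\widehat g-g\|_\infty>C(\log n)^{-1/2}\big)&=0,\\
\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{\mathcal M(B)}\PP\big(\|\check g-g\|_\infty\ge c(\log n)^{-1/2}\big)&\ge\tfrac12 ,
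\end{align*}
where the infimum runs over all estimators. The lower bound remains valid if $U$ is known to be standard normal.
\end{theo}

Without separability the problem is thus severely ill-posed, although only finitely many numbers are estimated. For comparison, smooth additive models with an unknown link can be estimated at polynomial rates \citep{HM}.

\section{Conclusion}\label{sec:concl}

One report of unknown quality can identify the cardinal shape of a regression function. The information lies in the tails of the report, and it can be used without a model of the mechanism as long as the regression error does not have extremely thin tails. For discrete covariates we have described exactly what is identified, including the cases in which one or both tails are uninformative. Separability is therefore not required for identification, but the logarithmic minimax rate shows why such restrictions remain valuable in estimation. Our sharpness and rate results are limited to finitely supported covariates, and we have not studied finite sample performance.

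\appendix
\section{Extension: Additive Noise of Unknown Distribution}\label{sec:ext}

The simulations of \citet{BM} use the specification
\begin{equation}\label{eq:add}
Y=h(g(X)+U)+V,\qquad X,\ U,\ V\text{ mutually independent}.
\end{equation}
Here no scale has to be excluded. Moreover, a heavy-tailed $V$, which can make both tails of $Y$ uninformative, does no harm if competitors are also required to have an additive noise term.

\begin{theo}\label{thm:add}
Consider model \eqref{eq:add}. Let Assumption \ref{A:scale} hold with any $\sigma>0$, and suppose that $\liminf_{|u|\to\infty}|\psi_0(u)|/\log^2|u|>0$. Let $h$ be nondecreasing, grow at most linearly, and attain neither its supremum nor its infimum.
\begin{itemize}
\item[(i)] If $\Ex e^{\lambda V}<\infty$ for all $\lambda\in\R$, then $\GI=\{a+bg:\ a\in\R,\ b\ne0\}$.
\item[(ii)] Let $V$ have any distribution. Suppose that $(Y,X)$ has the same distribution as $(\widetilde Y+\widetilde V,X)$, where $\widetilde V$ is independent of $(\widetilde Y,X)$. Suppose that $\widetilde Y$ is a report satisfying Assumptions \ref{A:excl}--\ref{A:tail} with regression function $\phi$, and that $\Ex[e^{\lambda\widetilde Y}|X=x]<\infty$ for all $\lambda$ and $x$. Then $\phi=a+bg$ for some $a$ and some $b\ne0$.
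\end{itemize}
\end{theo}

Part (ii) requires no moments of $V$ and allows its characteristic function to have zeros. In both parts $h$ may be discontinuous.

\section{Proofs and Technical Results}\label{sec:proofs}

The letters $c$ and $C$ denote positive finite constants that may change from line to line. Four auxiliary lemmas are stated and proved at the end of this appendix.

\begin{proof}[\textsc{Proof of Theorem \ref{thm:sharp}.}]
Let $\phi\in\GI$. Property (a) is immediate. Property (b) follows from Lemma \ref{lem:three}, applied to $\widetilde f$ and $k=\widetilde K(A|\cdot)$.

For the converse, let $\mathcal X$ be finite and let $\phi$ satisfy (a) and (b). Denote the values of $\phi$ by $t_1<\dots<t_J$. By (a), they correspond to distributions $P_1,\dots,P_J$. The case $J=1$ is trivial, so let $J\ge2$. Since $f>0$, all the measures $Q_t$ have the same null sets. Put
\begin{equation}\label{eq:not}
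p_j=\frac{dP_j}{dP_1},\quad\ell_j=\log p_j,\quad\rho=\max_j\ell_j-\min_j\ell_j,\quad\Delta=\min_j(t_{j+1}-t_j).
\end{equation}
Inequalities between functions of $y$ are understood almost everywhere.

Inequality \eqref{eq:three} implies the same inequality for densities. To see this, note that $a^{1-\vartheta}b^\vartheta$ is the infimum of $(1-\vartheta)r^{-\vartheta}a+\vartheta r^{1-\vartheta}b$ over rational $r>0$, and that linear inequalities between measures pass to their densities.

\emph{Step 1: Exponential moments.} Let $t\ne t'$ and $a>1$. Choose $t''$ such that $t'=(1-\theta)t+\theta t''$ with $\theta=1/(2a)$. Lemma \ref{lem:three} with $\vartheta=1/a$ gives
\[
dQ_{t'}/dQ_t\le C\{1+(dQ_{t''}/dQ_t)^{1/a}\}.
\]
So $dQ_{t'}/dQ_t$ has moments of all orders under $Q_t$. By the Cauchy--Schwarz inequality, it has moments of all orders under every other $Q_s$ too. Since $e^\rho\le\sum_{i,l}p_i/p_l$, we obtain
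\begin{equation}\label{eq:mom}
\int e^{a\rho}\,dP_j<\infty\qquad\text{for all }a>0\text{ and all }j .
\end{equation}

\emph{Step 2: Approximate supporting lines.} For $i<j$ let $d_{ij}=(\ell_j-\ell_i)/(t_j-t_i)$. Fix $i<j<l$ and put $\theta=(t_j-t_i)/(t_l-t_i)$. Use (b) for the triple $(i,j,l)$ where $p_l\ge p_i$, and for $(l,j,i)$ where $p_l<p_i$. This gives, for each $\epsilon>0$,
\[
\ell_j-(1-\theta)\ell_i-\theta\ell_l\le\epsilon|\ell_l-\ell_i|+C_\epsilon .
\]
The left-hand side equals $\theta(1-\theta)(t_l-t_i)(d_{ij}-d_{jl})$. Also $|\ell_l-\ell_i|\le(t_l-t_i)(|d_{ij}|+|d_{ij}-d_{jl}|)$. Hence, for each $\epsilon>0$, we have $d_{ij}-d_{jl}\le\epsilon|d_{ij}|+C_\epsilon'$.

Define $s_1=\min_{l>1}d_{1l}$ and $s_j=\max_{i<j}d_{ij}$ for $j\ge2$. For each integer $n\ge1$ there is then a constant $C_n\ge1$ such that $\ell_i-\ell_j\ge s_j(t_i-t_j)-|s_j|/n-C_n$ for all $i$ and $j$. With $\omega(s)=\inf_n(s/n+C_n)$ for $s\ge0$, this reads
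\begin{equation}\label{eq:supp}
\ell_i-\ell_j\ge s_j(t_i-t_j)-\omega(|s_j|).
\end{equation}
The function $\omega\ge1$ is concave, nondecreasing, $1$-Lipschitz and $o(s)$. In particular $s/\omega(s)$ is nondecreasing and $\omega(s/2)\ge\omega(s)/2$.

Let $\bar s=1+\rho/\Delta$, so that $|s_j|+1\le\bar s$. We are free to enlarge the constants $C_n$. By \eqref{eq:mom} and dominated convergence, we may take $C_n$ so large that $\exp\{2\bar s^2/(\bar s/n+C_n)\}-1$ has integral at most $2^{-n}$ under each $P_j$. Summing over $n$ gives
\begin{equation}\label{eq:int}
\int\exp\{2\bar s^2/\omega(\bar s)\}\,dP_j\le2 .
\end{equation}

\emph{Step 3: The error density.} For $b\ge1$ let $\psi_b$ solve $\psi_b'=b\,\omega(|\psi_b|)$ with $\psi_b(0)=0$. Put $\Psi_b(u)=\int_0^u\psi_b$ and $f_b=e^{-\Psi_b}/Z_b$, where $Z_b$ is the normalizing constant. The density $f_b$ is even and satisfies Assumption \ref{A:tail}. Since $\psi_b'\ge b$, the function $f_b(u)e^{bu^2/2}$ is nonincreasing in $|u|$. Hence
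\begin{equation}\label{eq:conc}
Z_b\le\sqrt{2\pi/b}\qquad\text{and}\qquad\int_{|u|\ge\Delta/2}f_b\le2e^{-b\Delta^2/8}.
\end{equation}
We claim that for each $D>0$ and all large $b$,
\begin{equation}\label{eq:gap}
|\psi_b(u+r)-\psi_b(u)|\ge D\,\omega(|\psi_b(u)|)\qquad\text{for all }u\text{ and all }|r|\ge\Delta/2 .
\end{equation}
Choose $s_D$ with $D\omega(s)\le s/2$ for $s\ge s_D$. Suppose that \eqref{eq:gap} fails, and write $s=|\psi_b(u)|$. If $s\ge s_D$, then $|\psi_b|\ge s/2$ between $u$ and $u+r$, so $\psi_b'\ge b\,\omega(s)/2$ there. If $s<s_D$, then $\psi_b'\ge b\ge b\,\omega(s)/\omega(s_D)$. Both cases give a contradiction once $b\Delta/2\ge D\max\{2,\omega(s_D)\}$.

\emph{Step 4: The mechanism.} We verify the conditions of Lemma \ref{lem:embed} for $f_b$ with $b$ large, $M=\sqrt b$, and
\[
I_j(y)=t_j+\{u:\ |\psi_b(u)-s_j(y)|\le1\}.
\]
Let $t_j+u\in I_j(y)$ and $d=t_i-t_j\ne0$. By \eqref{eq:gap} and the inequality $\omega(|s_j|)\le2\omega(|\psi_b(u)|)$,
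\begin{align*}
\log\frac{f_b(u-d)}{f_b(u)}&=\psi_b(u)d-\int_0^d\{\psi_b(u)-\psi_b(u-r)\}\,dr\\
&\le s_jd+(t_J-t_1)-\frac{D\Delta}4\,\omega(|s_j|).
\end{align*}
Together with \eqref{eq:supp} and $\omega\ge1$, this gives condition (i) of the lemma if $D$ is large enough.

The interval $I_j(y)$ has length at least $2/\{b\,\omega(\bar s)\}$. For $t_j+u\in I_j(y)$,
\[
\Psi_b(u)=\frac1b\int_0^{|\psi_b(u)|}\frac{s}{\omega(s)}\,ds\le\frac{\bar s^2}{\omega(\bar s)} .
\]
By \eqref{eq:conc}, $1/F_j(I_j(y))\le2\sqrt b\,\omega(\bar s)e^{\bar s^2/\omega(\bar s)}$. On $\{\rho>\sqrt b\}$ this is at most $2\rho\,\omega(\bar s)e^{\bar s^2/\omega(\bar s)}$. The last function does not depend on $b$, and it is $P_j$-integrable by \eqref{eq:mom}, \eqref{eq:int} and the Cauchy--Schwarz inequality. So condition (ii) holds for large $b$. Condition (iii) holds for large $b$ by \eqref{eq:conc}. The lemma now shows that $\phi\in\GI$.
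\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:point}.}]
Write $Q_{\sigma,t}$ for $Q_t$. Let $\Sigma$ be the set of all $\sigma$ such that $Q_{\sigma,t''}((y,\infty))/Q_{\sigma,t'}((y,\infty))$ is unbounded in $y$ for some real $t'$ and $t''$. We show that for almost every $\sigma\in\Sigma$ there are thresholds $y_n$, numbers $a_n$ and numbers $b_n\to+\infty$ with
\begin{equation}\label{eq:lin}
\log Q_{\sigma,t}((y_n,\infty))=a_n+b_n(t+o(1))\qquad\text{for every }t\in\R .
\end{equation}
This statement involves neither $g$ nor $\mathcal X$. It is unaffected by a shift of $U_0$. After a shift and a change of $\kappa$, we may therefore assume $\psi_0(0)=0$. Put $\alpha=1/\kappa$.

\emph{Step 1: A differential inequality.} Fix $y$ such that $k=K((y,\infty)|\cdot)$ is not identically zero. Let $L(\sigma,t)=\log Q_{\sigma,t}((y,\infty))$. Expectations in this step refer to the density
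\[
\pi(u)\propto k(t+\sigma u)e^{-\Psi_0(u)} .
\]
Let $m(\sigma,t)=\Ex\psi_0$ and $v(\sigma,t)=\Var\psi_0$. Write the integrals in the variable $z=t+\sigma u$. We may then differentiate under the integral sign, because $k$ is bounded, $\psi_0$ and $\psi_0'$ grow at most polynomially, and $e^{-\Psi_0}$ decays at least exponentially. Thus $m$ is continuously differentiable and
\[
\sigma\partial_tL=m,\qquad\sigma\partial_tm=v-\Ex\psi_0',\qquad\sigma\partial_\sigma m=\Cov(\psi_0,u\psi_0)-\Ex[u\psi_0'] .
\]
By Assumption \ref{A:mon}, Lemma \ref{lem:cov} applies to $\pi$. Together with $|u\psi_0'|\le\kappa(1+|\psi_0|)$, it gives $m\ge0$ and
\[
\sigma|\partial_tm|\le v+C(1+m)^{1-\alpha},\qquad\sigma\partial_\sigma m\ge c(1+m)^\alpha v-C(1+m).
\]
Eliminating $v$, we find constants $C_1$ and $C_2$, depending only on $\Psi_0$, with
\[
\sigma|\partial_tm|\le C_1(1+m)^{-\alpha}\{\sigma\partial_\sigma m+C_2(1+m)\}.
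\]
Define $N=\{\sigma^{C_2}(1+m)\}^{-\alpha}$. The last display says that $|\partial_t\log N|\le-C_1\sigma^{\alpha C_2}\partial_\sigma N$. In particular $\partial_\sigma N\le0$. For any $\sigma_2>0$ we obtain, with $D=C_1\sigma_2^{\alpha C_2}$,
\begin{equation}\label{eq:master}
|\partial_t\log N|\le-D\,\partial_\sigma N\qquad\text{on }(0,\sigma_2]\times\R .
\end{equation}
The constant $D$ does not depend on $y$.

\emph{Step 2: Propagation to larger scales.} Let $\sigma_0\in\Sigma$. By the mean value theorem there are thresholds $y_n$ and a bounded sequence $t_n$ with $m_n(\sigma_0,t_n)\to\infty$, where the index $n$ refers to the threshold $y_n$. Thus $\epsilon_n=N_n(\sigma_0,t_n)\to0$. Passing to a subsequence, we assume $\sum_n\epsilon_n<\infty$.

Fix $\sigma_0<\sigma_1<\sigma_2$ and $T>0$. For $(\sigma,t)\in[\sigma_1,\sigma_2]\times[-T,T]$ and $r\in[0,1]$, let
\[
\nu(r)=N_n\big(\sigma_0+r(\sigma-\sigma_0),\ t_n+r(t-t_n)\big).
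\]
By \eqref{eq:master},
\[
\nu'\le\partial_\sigma N_n\cdot\{\sigma-\sigma_0-D|t-t_n|\,\nu\}.
\]
For all large $n$, uniformly in $(\sigma,t)$, the term in braces is positive as long as $\nu\le2\epsilon_n$. Since $\nu(0)=\epsilon_n$ and $\partial_\sigma N_n\le0$, the function $\nu$ never exceeds $\epsilon_n$. Hence, for large $n$,
\begin{equation}\label{eq:small}
N_n\le\epsilon_n\qquad\text{on }[\sigma_1,\sigma_2]\times[-T,T].
\end{equation}

\emph{Step 3: Linearity at almost every scale.} Integrating \eqref{eq:master} and using \eqref{eq:small} gives, for large $n$,
\[
\int_{\sigma_1}^{\sigma_2}\!\int_{-T}^T|\partial_t\log N_n|\,dt\,d\sigma\le D\int_{-T}^TN_n(\sigma_1,t)\,dt\le2TD\epsilon_n .
\]
The right-hand side is summable. Let $\sigma_1$, $\sigma_2$ and $T$ run through the rationals. It follows that for almost every $\sigma>\sigma_0$,
\[
\int_{-T}^T\big|\partial_t\log\{1+m_n(\sigma,t)\}\big|\,dt\to0\qquad\text{for all }T .
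\]
By \eqref{eq:small} we also have $m_n(\sigma,0)\to\infty$. So $m_n(\sigma,t)/m_n(\sigma,0)\to1$ locally uniformly in $t$. Integrating $\sigma\partial_tL_n=m_n$ yields \eqref{eq:lin} with $b_n=m_n(\sigma,0)/\sigma$. Letting $\sigma_0$ run through a sequence in $\Sigma$ that converges to $\inf\Sigma$ proves \eqref{eq:lin} for almost every $\sigma\in\Sigma$.

\emph{Step 4: Conclusion.} Let $\mathcal E$ be the union of the exceptional set just found and the corresponding set for the reflected model $(-Y,-Y^*,-U_0)$. Let $\sigma\notin\mathcal E$ and $\phi\in\GI$. If the upper tail is informative, then $\sigma\in\Sigma$, and \eqref{eq:lin} gives
\[
\log P_x((y_n,\infty))=a_n+b_n(g(x)+o(1))\qquad\text{for all }x .
\]
Apply Lemma \ref{lem:calib} to $\widetilde f$ and $k_n=\widetilde K((y_n,\infty)|\cdot)$. It shows that $g$ is a convex function of $\phi$.

Inserting $A=(y_n,\infty)$ in \eqref{eq:three} shows that every admissible $\vartheta$ is at least the left-hand side of \eqref{eq:formula}. The reverse inequality is Theorem \ref{thm:sharp}(b) with $\phi=g$. This proves (i), and (ii) follows by reflection. A function on a subset of $\R$ that is both convex and concave is affine. Since $g$ is not constant, (iii) follows.
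\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{coro:class}.}]
Necessity in all rows, and sufficiency in the first, follow from Theorems \ref{thm:sharp} and \ref{thm:point}.

Let $g(x)\le g(x')$. By monotonicity of the likelihood ratio,
\[
\frac{dP_x}{dP_{x'}}(y)\le\frac{P_x((-\infty,y])}{P_{x'}((-\infty,y])}\qquad\text{for almost every }y .
\]
So $P_x\le CP_{x'}$ if the lower tail is uninformative. In the same way, $P_{x'}\le CP_x$ if the upper tail is uninformative. If neither tail is informative, then $\gamma=0$ for all triples, and Theorem \ref{thm:sharp} gives the last row.

Suppose that only the upper tail is informative and that $g$ is a convex function of $\phi$. Then (a) holds. Consider a triple as in (b), with ratio $\theta$. If $g(x_1)\le g(x_0)$, then $P_{x_1}\le CP_{x_0}$ and $\gamma=0$. Otherwise convexity gives $0<g(x_1)-g(x_0)\le\theta\{g(x_2)-g(x_0)\}$, and property (b) for $g$ gives $\gamma\le\theta$. So $\phi\in\GI$. The third row follows by reflection.
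\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{prop:gumbel}.}]
We use the notation \eqref{eq:not} and apply Lemma \ref{lem:embed} with $f(u)\propto\exp\{-\cosh(bu)\}$. The functions $\ell_j$ are affine in $y$, with slopes that increase strictly in $j$. So there is $c_0>0$ such that, where $\rho$ is large, either $\ell_{j+1}-\ell_j\ge2c_0\rho$ for all $j$, or $\ell_{j+1}-\ell_j\le-2c_0\rho$ for all $j$. In the first case take
\[
I_j(y)=t_j+\{u\ge0:\ c_0\rho\le\cosh(bu)\le c_0\rho+1\}.
\]
In the second case take its mirror image about $t_j$. By symmetry it suffices to treat the first.

For $i>j$ we have $F_i(I_j)/F_j(I_j)\le e^{c_0\rho+1}$ and $p_j/p_i\le e^{-2c_0\rho}$. For $i<j$, the inequality $\cosh(bu+b\Delta)\ge\cosh(bu)\cosh(b\Delta)$ gives
\[
F_i(I_j)/F_j(I_j)\le\exp\{-c_0\rho(\cosh(b\Delta)-1)\}\le e^{-2\rho}
\]
for $b\ge b_0$, say, while $p_j/p_i\le e^\rho$. Finally, $I_j(y)$ has length at least $1/\{b(c_0\rho+1)\}$. Hence $1/F_j(I_j)\le C(c_0\rho+1)e^{c_0\rho}$, which is integrable and does not depend on $b$. We can thus fix $M$ so that conditions (i) and (ii) hold for all $b\ge b_0$. Condition (iii) then holds for large $b$.
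\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:rate}.}]
\emph{Upper bound.} Fix $y$ with $S_{x_0}(y)>0$ and let $L(t)=\log Q_t((y,\infty))$. By Assumption \ref{A:rate}(iii), $t\mapsto f(z-t)e^{Bt^2/2}$ is log-convex. By H\"older's inequality, $L(t)+Bt^2/2$ is therefore convex. The convolution of two log-concave functions is log-concave \citep{Prekopa}. So by Assumption \ref{A:rate}(iii) and (iv), $L$ is within $\log B$ of a concave function. Together these facts give
\begin{equation}\label{eq:aff}
|L(t)-L(0)-t\{L(1)-L(0)\}|\le B/8+2\log B\qquad\text{for }t\in[0,1].
\end{equation}

Let $r_n=\lfloor\sqrt n\rfloor$. With probability tending to one uniformly over $\mathcal M(B)$, each cell size $n_x$ is at least $n/(2B)$. Condition on such cell sizes. Then $\widehat S_{x_0}=r_n/n_{x_0}$, and $S_{x_0}(\widehat y)$ has a $\mathrm{Beta}(r_n+1,n_{x_0}-r_n)$ distribution. By Chebyshev's inequality their ratio tends to one in probability. For $x\ne x_0$ and given $\widehat y$, the count $n_x\widehat S_x$ is binomial with mean $n_xS_x(\widehat y)\ge n_xS_{x_0}(\widehat y)$, by Assumption \ref{A:mon}. This mean is at least of order $\sqrt n$. Hence, with probability tending to one uniformly,
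\[
\max_x|\log\widehat S_x-\log S_x(\widehat y)|\le1\qquad\text{and}\qquad S_{x_0}(\widehat y)\le4B/\sqrt n .
\]
On this event the denominator in \eqref{eq:est} is at least $c\sqrt{\log n}$ for large $n$, by Assumption \ref{A:rate}(v). By \eqref{eq:aff}, the numerator differs from $g(x)$ times the denominator by at most a constant. This proves the first claim.

\emph{Lower bound.} Let $X$ be uniform on $\mathcal X$, let $U$ be standard normal, and fix a third cell $x_2$. Denote the standard normal density and distribution function by $\varphi$ and $\Phi$. Put $\lambda=3\sqrt{\log n}$, $\delta=c_0/\lambda$ and $\tau=1/2+\delta$, where $c_0\in(0,1)$ is chosen below. We construct two structures with $g(x_1)=1$ and $g=0$ outside $\{x_1,x_2\}$.

In the first structure, $g(x_2)=1/2$ and $K((y,\infty)|z)=\Phi(z-y)$. Then $Q_t=\mathcal N(t,2)$. Denote its density by $q_t$ and its survival function by $\bar Q_t$. We have
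\[
\varphi(y-z)\varphi(z-t)=q_t(y)\,\pi^{-1/2}e^{-(z-y/2-t/2)^2}.
\]
By linear independence there is a smooth, compactly supported function $\beta$ such that $\Lambda(t)=\pi^{-1/2}\int\beta(w)e^{-(w-t/2)^2}dw$ satisfies $\Lambda(0)=\Lambda(1)=0$ and $\Lambda(1/2)=1$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$.

In the second structure, $g(x_2)=\tau$ and
\begin{align*}
\widetilde K((y,\infty)|z)&=\Phi(z-y)+\zeta(y)\,\beta(z-y/2)\,\varphi(y-z),\\
\zeta(y)&=\chi(y/\lambda)\,\frac{\bar Q_{1/2}(y)-\bar Q_\tau(y)}{\Lambda(\tau)q_\tau(y)}
=-\frac{\chi(y/\lambda)}{\Lambda(\tau)}\int_0^\delta e^{-r(y-\tau)/2-r^2/4}\,dr .
\end{align*}
For large $n$ we have $|\zeta|+|\zeta'|\le C\delta$. The added term has compact support, on which $|y-z|\le C\lambda$. Both of its partial derivatives are therefore bounded by $C\delta\lambda\,\varphi(y-z)$ in absolute value, with $C$ independent of $c_0$. Choose $c_0$ so that this bound is at most $\varphi(y-z)/2$. Then $\widetilde K$ is a mechanism, it satisfies Assumption \ref{A:mon}, and its density lies between $\frac12\varphi(y-z)$ and $\frac32\varphi(y-z)$.

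Under $\widetilde K$, the survival function of the report at location $t$ is $\bar Q_t(y)+\zeta(y)q_t(y)\Lambda(t)$. This equals $\bar Q_t(y)$ for $t\in\{0,1\}$. Assumption \ref{A:rate}(v) holds for the pair $\mathcal N(0,2)$, $\mathcal N(1,2)$ by the usual normal tail bounds. So both structures belong to $\mathcal M(B)$ if $B$ is large.

For $t=\tau$ and $|y|\le\lambda$, the survival function equals $\bar Q_{1/2}(y)$. The total variation distance between the two samples is therefore at most
\[
n\,Q_{1/2}(\{|y|\ge\lambda\})\le2n\,e^{-(\lambda-1/2)^2/4}\to0 .
\]
The two values of $g(x_2)$ differ by $\delta$. For any estimator, the two probabilities of an error of at least $\delta/2$ thus sum to at least $1-o(1)$.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:add}.}]
The conditions on $U$ are invariant under shifts and rescaling, so let $\sigma=1$ and $\psi_0(0)=0$. Put $\alpha=1/\kappa$. For $\lambda>0$ let $L(\lambda,t)=\log\Ex e^{\lambda h(t+U)}$. Let $m$ and $v$ be the mean and variance of $\psi_0$ under the density
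\[
\pi(u)\propto\exp\{\lambda h(t+u)-\Psi_0(u)\}.
\]
Since $|\psi_0|\to\infty$ and $h$ grows at most linearly, we may differentiate under the integral sign in the variable $z=t+u$. This gives
\[
\partial_tL=m,\qquad\partial_tm=v-\Ex_\pi\psi_0',\qquad\lambda\partial_\lambda m=\Cov_\pi(\psi_0,\Psi_0)+\Cov_\pi(\psi_0,\log\pi).
\]

We first bound the last term. Monotonicity of $h$ and \eqref{eq:growth} imply $\pi(u+r)\ge\pi(u)\exp\{-r(2+|u|)^\kappa\}$ for $r\in[0,1]$. Integrating over $r$ gives $\pi(u)\le2(2+|u|)^\kappa$. Where $\pi(u)\ge(2+|u|)^{-4}$, we thus have
\[
\log^2\pi(u)\le C\log^2(2+|u|)\le C(1+|\psi_0(u)|).
\]
Elsewhere $\pi\log^2\pi\le C\sqrt{\pi}\le C(2+|u|)^{-2}$. By Lemma \ref{lem:cov}, $\Ex_\pi\log^2\pi\le C(1+m)$. Hence $|\Cov_\pi(\psi_0,\log\pi)|\le\epsilon v+C_\epsilon(1+m)$ for any $\epsilon>0$.

Lemma \ref{lem:cov} now yields $\lambda\partial_\lambda m\ge c(1+m)^\alpha v-C(1+m)$ and $|\partial_tm|\le v+C(1+m)^{1-\alpha}$. Eliminating $v$, we obtain for $N=(1+m)^{-\alpha}\le1$ that
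\[
|\partial_t\log N|\le C_1(C_2N-\lambda\partial_\lambda N).
\]
Consequently, for all $T>0$ and $r>0$,
\begin{equation}\label{eq:avg}
\int_r^{2r}\!\int_{-T}^T|\partial_t\log N|\,dt\,\frac{d\lambda}\lambda\le C\int_{-T}^T\sup_{\lambda\ge r}N(\lambda,t)\,dt .
\end{equation}

For each $z$ there is a $z'$ with $h(z')>h(z)$. The mass that $\pi$ gives to $\{u:t+u\le z\}$ is at most $e^{\lambda\{h(z)-h(z')\}}/\PP(t+U\ge z')$, which tends to zero as $\lambda\to\infty$. So $\Ex_\pi|\psi_0|\to\infty$, and Lemma \ref{lem:cov} gives $m(\lambda,t)\to\infty$ for each $t$. By dominated convergence, the right-hand side of \eqref{eq:avg} tends to zero as $r\to\infty$. We can therefore choose $\lambda_n$ with $m(\lambda_n,0)\ge n$ and $\int_{-n}^n|\partial_t\log N(\lambda_n,t)|\,dt\le1/n$. Integrating $\partial_tL=m$ gives
\begin{equation}\label{eq:mgf}
\log\Ex[e^{\lambda_nh(Y^*)}|X=x]=a_n+b_n(g(x)+o(1)),\qquad b_n=m(\lambda_n,0)\to+\infty .
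\end{equation}
By reflection, the same holds with $-g$ in place of $g$ along a sequence of negative $\lambda_n$.

For (i), note that $\log\Ex[e^{\lambda_nY}|X=x]$ differs from \eqref{eq:mgf} by a term that does not depend on $x$. Apply Lemma \ref{lem:calib} with $k_n(z)=\int e^{\lambda_ny}\widetilde K(dy|z)$. It shows that $g$ and $-g$ are convex functions of any $\phi\in\GI$.

For (ii), let $\eta_x$ and $\widetilde\eta_x$ be the characteristic functions of $h(Y^*)$ and $\widetilde Y$ given $X=x$. Both are entire. The characteristic functions of $V$ and $\widetilde V$ do not vanish near zero. So $\eta_x\widetilde\eta_{x'}=\eta_{x'}\widetilde\eta_x$ near zero, and hence on all of $\mathbb C$. Evaluating at $-\mathrm i\lambda_n$ shows that $\log\Ex[e^{\lambda_n\widetilde Y}|X=x]$ differs from \eqref{eq:mgf} by a term that does not depend on $x$. We conclude as in (i), using the mechanism of $\widetilde Y$.
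\end{proof}

\begin{lem}\label{lem:three}
Let $f$ satisfy Assumption \ref{A:tail}, let $0<\theta<\vartheta<1$, and let $t_1=(1-\theta)t_0+\theta t_2$. There is a constant $C$ such that, for every measurable $k\ge0$, the numbers $\mu_j=\int k(z)f(z-t_j)\,dz$ satisfy
\[
\mu_1\le C(\mu_0+\mu_0^{1-\vartheta}\mu_2^\vartheta).
\]
\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:three}.}]
Let $d=t_2-t_0$. Choose $\eta\in(0,1)$ with $(1-\vartheta)\theta(1+\eta)\le\vartheta(1-\theta)(1-\eta)$, and then $\epsilon>0$ with $e^{\epsilon|d|}-1\le\eta$.

Fix $u$ and let $\Gamma(r)$ denote either $\psi(u+r)-\psi(u)$ or $\psi(u)-\psi(u-r)$. Assumption \ref{A:tail} gives $\Gamma'\le\epsilon|\Gamma|+\epsilon|\psi(u)|+C$. Gronwall's inequality, applied to the positive part of $\Gamma$, yields $\Gamma(r)\le\eta|\psi(u)|+C$ for $0\le r\le|d|$. Integrating, we obtain, with $C$ independent of $u$,
\[
\Psi(u+r)-\Psi(u)\le\psi(u)r+\eta|\psi(u)r|+C\qquad\text{for }|r|\le|d| .
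\]
Write $f_j=f(z-t_j)$ and $a=\psi(z-t_1)d$. Taking $u=z-t_1$ and $r=\theta d$ or $r=-(1-\theta)d$ gives
\[
\log(f_1/f_0)\le\theta(a+\eta|a|)+C,\qquad\log(f_1/f_2)\le-(1-\theta)(a-\eta|a|)+C .
\]
If $a\le0$, the first inequality gives $f_1\le e^Cf_0$. If $a>0$, averaging the two with weights $1-\vartheta$ and $\vartheta$ gives $f_1\le e^Cf_0^{1-\vartheta}f_2^\vartheta$. Multiply by $k$, integrate, and apply H\"older's inequality.
\end{proof}

\begin{lem}\label{lem:calib}
Let $f$ satisfy Assumption \ref{A:tail} and let $\phi,\ell:\mathcal X\to\R$. Suppose that there are functions $k_n\ge0$, numbers $a_n$ and numbers $b_n\to+\infty$ with
\[
\log\int k_n(z)f(z-\phi(x))\,dz=a_n+b_n(\ell(x)+o(1))\qquad\text{for each }x .
\]
Then $\ell$ is a convex function of $\phi$.
\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:calib}.}]
If $\phi(x)=\phi(x')$, the expansion gives $\ell(x)=\ell(x')$. Let $\phi(x_1)=(1-\theta)\phi(x_0)+\theta\phi(x_2)$ with $0<\theta<1$. After relabeling, assume $\ell(x_2)\ge\ell(x_0)$. Take logarithms in Lemma \ref{lem:three}, subtract $a_n$, divide by $b_n$, and let $n\to\infty$. This gives $\ell(x_1)\le(1-\vartheta)\ell(x_0)+\vartheta\ell(x_2)$ for every $\vartheta\in(\theta,1)$. Now let $\vartheta\downarrow\theta$.
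\end{proof}

\begin{lem}\label{lem:embed}
Let $P_1,\dots,P_J$ be probability measures on $\R$ with the same null sets, let $t_1<\dots<t_J$, and use the notation \eqref{eq:not}. Let $f$ be a positive density and let $F_j$ be the distribution with density $f(\cdot-t_j)$. Suppose that there are $M>0$ and nondegenerate intervals $I_j(y)$ with measurable endpoints, defined for $\rho(y)>M$, such that
\begin{itemize}
\item[(i)] $p_j(y)F_i(I_j(y))\le(2J)^{-1}p_i(y)F_j(I_j(y))$ for $i\ne j$ and almost all $y$ with $\rho(y)>M$;
\item[(ii)] $\sum_j\int_{\{\rho>M\}}F_j(I_j(y))^{-1}P_j(dy)\le1/2$;
\item[(iii)] $\int_{|u|\ge\Delta/2}f\le e^{-M}/8$.
\end{itemize}
Then there is a mechanism $K$ with $P_j=\int K(\cdot|z)F_j(dz)$ for all $j$.
\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:embed}.}]
We use the following fact twice. If a matrix $H$ has nonnegative entries and row sums at most $1/2$, then $w+Hw=(1,\dots,1)'$ has a unique solution, which lies in $[0,1]^J$ and depends continuously on $H$. Indeed, $w\mapsto(1,\dots,1)'-Hw$ is a contraction that maps $[0,1]^J$ into itself.

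We first reproduce the measures on $\{\rho>M\}$. For $y$ in this set let $H_{ii}=0$ and
\[
H_{ij}=\frac{p_j(y)F_i(I_j(y))}{p_i(y)F_j(I_j(y))}\qquad\text{for }i\ne j .
\]
By (i), the fact applies. Denote the solution by $w(y)$ and define
\[
K_0(A|z)=\sum_j\int_{A\cap\{\rho>M\}}\frac{w_j(y)\,\1\{z\in I_j(y)\}}{F_j(I_j(y))}\,P_j(dy).
\]
By the choice of $w$, we have $\int K_0(A|z)F_i(dz)=P_i(A\cap\{\rho>M\})$. By (ii), the remaining mass $r(z)=1-K_0(\R|z)$ lies in $[1/2,1]$.

We now use the remaining mass to reproduce the measures on $\{\rho\le M\}$. Partition $\R$ into intervals $\mathcal C_j\supset(t_j-\Delta/2,t_j+\Delta/2)$, and put $R_{ij}=\int_{\mathcal C_j}r\,dF_i$. By (iii), $R_{ii}\ge7/16$ and $\sum_{j\ne i}R_{ij}\le e^{-M}/8$. So $R$ is strictly diagonally dominant and invertible. For $\rho(y)\le M$ let $H_{ii}=0$ and $H_{ij}=R_{ij}p_j(y)/\{R_{jj}p_i(y)\}$ for $i\ne j$. The row sums are at most $2/7$. Denote the solution by $w(y)$ and define the nonnegative measures
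\[
G_j(A)=R_{jj}^{-1}\int_{A\cap\{\rho\le M\}}w_j\,dP_j .
\]
They satisfy $\sum_jR_{ij}G_j(A)=P_i(A\cap\{\rho\le M\})$. We also have $\sum_jR_{ij}=P_i(\rho\le M)$. Since $R$ is invertible, $G_j(\R)=1$ for all $j$. The required mechanism is $K(\cdot|z)=K_0(\cdot|z)+r(z)G_j$ for $z\in\mathcal C_j$.
\end{proof}

\begin{lem}\label{lem:cov}
Let $\Psi_0$ be as in Assumption \ref{A:scale} with $\psi_0(0)=0$, and put $\alpha=1/\kappa$. Let $\pi\propto ke^{-\Psi_0}$ be a probability density with finite moments of all orders, where $k\ge0$ is nondecreasing. Let $m=\Ex_\pi\psi_0$ and $v=\Var_\pi\psi_0$. Then
\[
m\ge0,\qquad\Ex_\pi|\psi_0|\le m+C,\qquad\Ex_\pi\psi_0'\le C(1+m)^{1-\alpha}.
\]
Moreover, for $G(u)=u\psi_0(u)$ and for $G(u)=\Psi_0(u)-\Psi_0(0)$,
\[
\Cov_\pi(\psi_0,G)\ge c(1+m)^\alpha v-C(1+m).
\]
The constants $c$ and $C$ depend only on $\Psi_0$ and $\kappa$.
\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{lem:cov}.}]
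Integrating the inequality in Assumption \ref{A:scale}, and then inserting the result into it, gives
\begin{equation}\label{eq:growth}
1+|\psi_0(u)|\le(1+|u|)^\kappa\qquad\text{and}\qquad\psi_0'\le\kappa(1+|\psi_0|)^{1-\alpha}.
\end{equation}
We repeatedly use that two nondecreasing functions of a random variable have nonnegative covariance. Let $\xi=\max(\psi_0,0)$ and $\mu=\Ex_\pi\xi$. Since $k$ is nondecreasing,
\[
m\ge\int\psi_0e^{-\Psi_0}=0\qquad\text{and}\qquad\mu\ge\int\xi e^{-\Psi_0}=e^{-\Psi_0(0)}>0 .
\]
For $u<0$ we have $k(u)\le k(0)$, while $\int ke^{-\Psi_0}\ge k(0)\PP(U_0>0)$. Hence $\pi\le Ce^{-\Psi_0}$ on $(-\infty,0)$. Any fixed function of polynomial growth that vanishes on $[0,\infty)$ therefore has an expectation that is bounded uniformly in $k$. In particular,
\[
\Ex_\pi|\psi_0|\le m+C,\qquad v\le2\Var_\pi\xi+C,\qquad\Cov_\pi(\psi_0,G\1_{\{u<0\}})\ge-C(1+m).
\]
The bound on $\Ex_\pi\psi_0'$ follows from \eqref{eq:growth} and Jensen's inequality.

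It remains to treat $G_+=G\1_{\{u\ge0\}}$. In both cases $G(0)=0$ and $G'\ge\psi_0$ on $(0,\infty)$. Define
\[
\Omega(s)=\kappa^{-1}\int_0^sr(1+r)^{\alpha-1}\,dr\qquad\text{for }s\ge0 .
\]
By \eqref{eq:growth}, $(\Omega\circ\psi_0)'\le\psi_0$ on $(0,\infty)$. So the functions $G_+$, $G_+-\Omega(\xi)$, $\xi$ and $\psi_0-\xi$ are all nondecreasing in $u$. It follows that
\begin{align*}
\Cov_\pi(\psi_0,G_+)&\ge\Cov_\pi(\xi,G_+)\ge\Cov_\pi(\xi,\Omega(\xi))\\
&=\Ex_\pi\big[(\xi-\mu)\{\Omega(\xi)-\Omega(\mu)\}\big]\ge\frac{\Omega(\mu)}\mu\Var_\pi\xi .
\end{align*}
The last step holds because $\Omega$ is convex with $\Omega(0)=0$, so each of its chords through $\mu$ has slope at least $\Omega(\mu)/\mu$. Since $\mu\ge e^{-\Psi_0(0)}$ and $\mu\ge m$, we have $\Omega(\mu)/\mu\ge c(1+m)^\alpha$. Combining this with $\Var_\pi\xi\ge(v-C)/2$ and $\alpha\le1$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

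\bibitem[Abbring and Ridder(2015)]{AR}
J.~H. Abbring and G.~Ridder. Regular variation and the identification of generalized accelerated failure-time models. \emph{Econometric Theory}, 31:1229--1248, 2015.

\bibitem[Abrevaya and Hausman(1999)]{AH}
J.~Abrevaya and J.~A. Hausman. Semiparametric estimation with mismeasured dependent variables: an application to duration models for unemployment spells. \emph{Annales d'\'Economie et de Statistique}, 55/56:243--275, 1999.

\bibitem[Blackwell(1953)]{Blackwell}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24:265--272, 1953.

\bibitem[Boas(1939)]{Boas}
R.~P. Boas. The Stieltjes moment problem for functions of bounded variation. \emph{Bulletin of the American Mathematical Society}, 45:399--404, 1939.

\bibitem[Bond and Lang(2019)]{BL}
T.~N. Bond and K.~Lang. The sad truth about happiness scales. \emph{Journal of Political Economy}, 127:1629--1640, 2019.

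\bibitem[Breunig and Martin(2020)]{BM}
C.~Breunig and S.~Martin. Nonclassical measurement error in the outcome variable. arXiv:2009.12665, 2020.

\bibitem[Cavanagh and Sherman(1998)]{CS}
C.~Cavanagh and R.~P. Sherman. Rank estimators for monotonic index models. \emph{Journal of Econometrics}, 84:351--381, 1998.

\bibitem[Chamberlain(1986)]{Chamberlain}
G.~Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32:189--218, 1986.

\bibitem[Chiappori et~al.(2015)]{CKK}
P.-A. Chiappori, I.~Komunjer, and D.~Kristensen. Nonparametric identification and estimation of transformation models. \emph{Journal of Econometrics}, 188:22--39, 2015.

\bibitem[D'Haultf{\oe}uille and Maurel(2013)]{DM}
X.~D'Haultf{\oe}uille and A.~Maurel. Another look at the identification at infinity of sample selection models. \emph{Econometric Theory}, 29:213--224, 2013.

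\bibitem[Farooq et~al.(2023)]{FFHT}
M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel. Matrix majorization in large samples. arXiv:2301.07353, 2023.

\bibitem[Gassiat et~al.(2022)]{GLL}
\'E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50:303--323, 2022.

\bibitem[Goff(2022)]{Goff}
L.~Goff. Identifying causal effects with subjective ordinal outcomes. arXiv:2212.14622, 2022.

\bibitem[Han(1987)]{Han}
A.~K. Han. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics}, 35:303--316, 1987.

\bibitem[Hausman et~al.(2021)]{HLLP}
J.~Hausman, H.~Liu, Y.~Luo, and C.~Palmer. Errors in the dependent variable of quantile regression models. \emph{Econometrica}, 89:849--873, 2021.

\bibitem[Horowitz(1996)]{Horowitz}
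J.~L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica}, 64:103--137, 1996.

\bibitem[Horowitz and Mammen(2007)]{HM}
J.~L. Horowitz and E.~Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Annals of Statistics}, 35:2589--2619, 2007.

\bibitem[Hu and Schennach(2008)]{HS}
Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.

\bibitem[Jacho-Ch\'avez et~al.(2010)]{JLL}
D.~Jacho-Ch\'avez, A.~Lewbel, and O.~Linton. Identification and nonparametric estimation of a transformed additively separable model. \emph{Journal of Econometrics}, 156:392--407, 2010.

\bibitem[Matzkin(2007)]{Matzkin}
R.~L. Matzkin. Nonparametric identification. \emph{Handbook of Econometrics}, 6:5307--5368, 2007.

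\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[Qi(2026)]{Qi}
J.~Qi. Shape without scale: an identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384, 2026.

\bibitem[Ridder(1990)]{Ridder}
G.~Ridder. The non-parametric identification of generalized accelerated failure-time models. \emph{Review of Economic Studies}, 57:167--181, 1990.

\bibitem[Rosenbloom(1962)]{Rosenbloom}
P.~C. Rosenbloom. Probability and entire functions. In \emph{Studies in Mathematical Analysis and Related Topics}, pages 325--332. Stanford University Press, 1962.

\bibitem[Schennach(2013)]{Schennach}
S.~M. Schennach. Regressions with Berkson errors in covariates: a nonparametric approach. \emph{Annals of Statistics}, 41:1642--1668, 2013.

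\end{thebibliography}

\end{document}
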